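# Message-Passing Algorithms with Optimal Linear Convergence Rates for Convex Free Energies over General Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate marginals of a graphical model can be computed by minimizing a convex free energy. Hazan and Shashua showed that message-passing reaches the global minimum on any graph, but gave no rate. In this paper we present a sequential and a parallel algorithm that converge linearly for all positive potentials. Every parallel round shrinks the dual gap by a factor $1-1/\kappa$, where $\kappa=ke^J/\delta$ is determined by the clique size $k$, the interaction strength $J$ and a convexity margin $\delta$. The rate has no other dependence on the number of variables, the degrees, the number of states or the local fields. After a warm-up, an accelerated version improves the exponent from $1/\kappa$ to order $1/\sqrt\kappa$. We prove that on pairwise models no message-passing algorithm improves this exponent by more than a constant factor.

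## 1 Introduction

Computing marginals in a graphical model is intractable in general. A common substitute is to minimize an approximate free energy over locally consistent beliefs. Belief propagation (BP) searches for stationary points of the Bethe free energy (Yedidia et al., 2005), but may oscillate on graphs with cycles. Convex free energies (Heskes, 2004; Weiss et al., 2007), such as the tree-reweighted (TRW) energy (Wainwright et al., 2005), have no spurious local minima.

Hazan and Shashua (2008) derived a sequential and a parallel algorithm that converge to the global minimum whenever every factor has a positive joint-entropy coefficient. The first later became the norm-product algorithm (Hazan & Shashua, 2010). These guarantees are asymptotic, and the parallel updates carry exponents $1/n$, where $n$ is the number of variables.

Rates have since been obtained in special cases. For energies without conditional entropies, the dual error is $O(1/t)$ (Meshi et al., 2012), or $O(1/t^2)$ with acceleration (Lee et al., 2020). Peyré (2026) gives $O(1/t)$ bounds for general entropic projections. Error-bound theory yields linear rates for dual coordinate methods, but with unspecified, instance-dependent constants (Luo & Tseng, 1992). Explicit linear rates are known under contraction conditions on the potentials (Roosta et al., 2008), for one factor with prescribed marginals (Carlier, 2022), and for objectives altered by quadratic terms (Meshi et al., 2015). London et al. (2015) give size-independent moduli of strong convexity. We know of no explicit linear rate for the general class, and of no matching lower bound.

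In this paper we supply both. Section 3 proves a global linear rate, which also covers energies whose joint-entropy coefficients vanish. Section 4 gives closed-form updates for the entire class of Hazan and Shashua. Section 5 determines the optimal exponent.

The main tool is a coupling inequality. A factor belief can be corrected to have any prescribed positive marginals, at a cost in relative entropy at most $e^J$ times that of the marginals. This bounds the global dual gap by the local disagreements, without reference to the smallest probability in the model.

## 2 Terminology and Problem Setup

Let $P(\mathbf x)\propto\prod_i e^{\theta_i(x_i)}\prod_\alpha\psi_\alpha(\mathbf x_\alpha)$ be a distribution on $n$ finite variables, with real local fields $\theta_i$, and put $\theta_\alpha=\ln\psi_\alpha$. Neighborhoods in the factor graph are denoted $N(i)$ and $N(\alpha)$. They are nonempty, and $|N(\alpha)|\le k$. Factors may overlap arbitrarily.

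We write $q_i$ for a marginal of $q$, and KL and TV for relative entropy and total variation. We put $\operatorname{osc}f=\max f-\min f$, and $\doteq$ means equality up to an additive constant.

A convex free energy has the entropy term
$$\sum_\alpha c_\alpha H(b_\alpha)+\sum_ic_iH(b_i)+\sum_{i,\alpha\in N(i)}c_{i\alpha}\big(H(b_\alpha)-H(b_i)\big),$$
with nonnegative coefficients. Hazan and Shashua require $c_\alpha>0$. We treat each term with $c_i>0$ as an extra unary factor with $\psi_\alpha=1$ and $c_\alpha=c_i$. Let $\rho_\alpha=c_\alpha+\sum_ic_{i\alpha}>0$. The problem is to minimize
$$F(b)=\sum_\alpha F_\alpha(b_\alpha)-\sum_i\langle\theta_i,b_i\rangle,\qquad F_\alpha(q)=-\langle\theta_\alpha,q\rangle-\rho_\alpha H(q)+\sum_{i\in N(\alpha)}c_{i\alpha}H(q_i),\tag{1}$$
over *consistent* distributions, meaning that $b_{\alpha,i}=b_i$ for all $\alpha\in N(i)$. Each $F_\alpha$ is convex. Denote the minimum by $F^*$.

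Potentials are positive unless stated otherwise. Put $K_\alpha=\psi_\alpha^{1/\rho_\alpha}$, and let the *interaction strength* $J\ge1$ satisfy
$$\max K_\alpha\le e^J\min K_\alpha\quad\text{for all }\alpha.\tag{2}$$
Define
$$\sigma_\alpha=c_\alpha+e^{-J}\Big(\sum_ic_{i\alpha}-\max_ic_{i\alpha}\Big),\qquad\delta=\min_\alpha\frac{\sigma_\alpha}{\rho_\alpha},\qquad\kappa=\frac{ke^J}{\delta},\qquad W=\sum_\alpha\rho_\alpha.\tag{3}$$
We assume that the *margin* $\delta$ is positive. This holds exactly when every factor has $c_\alpha>0$ or at least two positive $c_{i\alpha}$.

Finally, put $w_{i\alpha}=\rho_\alpha-c_{i\alpha}$, $w_i=\sum_{\alpha\in N(i)}w_{i\alpha}$ and $\hat\sigma_i=\sum_{\alpha\in N(i)}\sigma_\alpha$. Note that $\delta\rho_\alpha\le\sigma_\alpha\le w_{i\alpha}\le\rho_\alpha$. The customary normalization is $w_i=1$, but we do not need it.

## 3 A General Framework for Linearly Convergent Message Passing

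A message $\lambda_{i\alpha}$ is a real function of $x_i$. Messages are *admissible* if $\sum_{\alpha\in N(i)}\lambda_{i\alpha}=\theta_i$ for all $i$. Given its incoming messages, factor $\alpha$ computes the minimizer $p_\alpha=p_\alpha(\lambda)$ in
$$D_\alpha(\lambda)=\min_q\Big\{F_\alpha(q)-\sum_{i\in N(\alpha)}\langle\lambda_{i\alpha},q_i\rangle\Big\},\tag{4}$$
and returns the marginal $p_{\alpha,i}$ to variable $i$. One such exchange on all edges is a *round*. Problem (4) involves a single factor table, and we assume it is solved exactly. Section 4 gives a closed form.

For admissible $\lambda$, the dual function $D=\sum_\alpha D_\alpha$ is at most $F^*$. We measure progress by the gap $\Gamma(\lambda)=F^*-D(\lambda)$.

The update of variable $i$ with step $\eta$ is
$$G_i=\prod_{\alpha\in N(i)}p_{\alpha,i}^{\,\sigma_\alpha/\hat\sigma_i},\qquad\lambda_{i\alpha}\leftarrow\lambda_{i\alpha}+\eta\,\sigma_\alpha\ln\frac{G_i}{p_{\alpha,i}}\quad(\alpha\in N(i)).\tag{5}$$
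It preserves admissibility. Both algorithms start from $\lambda_{i\alpha}=(w_{i\alpha}/w_i)\theta_i$ and output the beliefs $p_\alpha$.

**Algorithm 1 (Sequential Message-Passing).** *For $t=1,2,\dots$, choose $i$ uniformly at random, compute $p_\alpha$ for $\alpha\in N(i)$, and apply (5) with $\eta=1$.*

**Algorithm 2 (Parallel Message-Passing).** *For $t=1,2,\dots$, compute all $p_\alpha$, and apply (5) at all variables simultaneously with $\eta=1/k$.*

When all $c_{i\alpha}$ vanish, the sequential update is that of Hazan and Shashua. The step $1/k$ follows the idea of generalized iterative scaling (Darroch & Ratcliff, 1972).

**Theorem 1.** *Problem (1) has a unique minimizer $b^*$. Every round of Algorithm 2 satisfies $\Gamma_{t+1}\le(1-1/\kappa)\Gamma_t$, and*
$$\frac{\Gamma_t}{W}\le\min\Big\{Je^{-t/\kappa},\ \frac{8k^2J^2}{\delta t}\Big\}.\tag{6}$$
*After $t$ updates of Algorithm 1, $\mathbb E\,\Gamma_t\le JWe^{-kt/(n\kappa)}$. For all admissible messages,*
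$$\sum_\alpha\sigma_\alpha\mathrm{KL}(b^*_\alpha\|p_\alpha)\le\Gamma.\tag{7}$$

Thus $\lceil\kappa\ln(J/(\delta\varepsilon))\rceil$ rounds bring the $\rho$-weighted average KL error down to $\varepsilon$, however large the graph. The second bound in (6) is polynomial in $J$, and is the useful one for strong interactions.

As an example, take a pairwise TRW energy whose edge weights sum to at most 2 at each vertex. This includes uniform spanning-tree weights on a torus, or on any connected vertex-transitive graph. Choose $c_\alpha=0$, $c_{i\alpha}=\rho_\alpha/2$ and $c_i=1-\sum_{\alpha\in N(i)}\rho_\alpha/2$. Then $\kappa=4e^{2J}$ for every $n$.

All proofs are in the Appendix.

## 4 Closed-Form Algorithms for Convex Free Energies

Suppose now that all $c_\alpha>0$. Call $\alpha$ *rooted* at $j\in N(\alpha)$ if $c_{i\alpha}=0$ for all $i\ne j$. For such a factor, (4) is solved by
$$\tilde p(\mathbf x_\alpha)=\Big(\psi_\alpha(\mathbf x_\alpha)\prod_{i\in N(\alpha)}e^{\lambda_{i\alpha}(x_i)}\Big)^{1/\rho_\alpha},\qquad p_\alpha(\mathbf x_\alpha)\propto\tilde p(\mathbf x_\alpha)\,\tilde p_j(x_j)^{c_{j\alpha}/c_\alpha}.\tag{8}$$

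Any other factor is *split* into one rooted copy for each $j$ with $c_{j\alpha}>0$. With $s_j=c_{j\alpha}/\sum_ic_{i\alpha}$, this copy has potential $\psi_\alpha^{s_j}$, joint-entropy coefficient $s_jc_\alpha$ and conditional coefficient $c_{j\alpha}$. The construction is related to the oriented edges of Globerson and Jaakkola (2007). The copies need to agree only on single-variable marginals.

**Theorem 2.** *Let all $c_\alpha>0$. Splitting preserves $F^*$, $J$ and $W$, and the optimal belief of each copy of $\alpha$ is $b^*_\alpha$. Hence Theorem 1 holds on the split graph with the updates (5) and (8), and with $\delta=\min_\alpha c_\alpha/\rho_\alpha$.*

*If the potentials have zeros, first delete, repeatedly, every state that some neighboring factor does not support. Take $\sigma_\alpha=c_\alpha$ on the split graph. Then the beliefs of Algorithm 2 converge to $b^*$, and those of Algorithm 1 do so almost surely.*

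Messages are vectors over the states of one variable, and a round costs $O(k)$ times as much as a BP round.

## 5 Attaining the Optimal Rate

For a distribution $q$ on $\mathbf x_\alpha$, and for any family $b=(b_\alpha)$, define
$$m_{\alpha i}(q)(x_i)=\sum_{\mathbf x'_\alpha}q(\mathbf x'_\alpha)\frac{K_\alpha(x_i,\mathbf x'_{\alpha\setminus i})}{K_\alpha(\mathbf x'_\alpha)},$$
$$\Lambda_{i\alpha}(b)=\frac{w_{i\alpha}}{w_i}\Big(\theta_i+\sum_{\beta\in N(i)}\rho_\beta\ln m_{\beta i}(b_\beta)\Big)-\rho_\alpha\ln m_{\alpha i}(b_\alpha).\tag{9}$$
The messages $\Lambda(b)$ are admissible, and computing them amounts to one step of reweighted BP. This step turns beliefs that are accurate in total variation into messages that are accurate at every state, however improbable.

We then apply Nesterov acceleration, in the form of Auslender and Teboulle (2006), inside a box on which the curvature is stable. Such boxes were used for matrix scaling by Cohen et al. (2017).

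**Algorithm 3 (Accelerated Message-Passing).** *Let $r=1/(16\kappa^2)$, $L=2k/\delta$, $S=\lceil6\sqrt\kappa\rceil$ and $\sigma_{\min}=\min_\alpha\sigma_\alpha$.*

1. *Run Algorithm 2 for $T_0=\lceil\kappa\ln(512\kappa^8JW/\sigma_{\min})\rceil$ rounds, with output $p$. Set $\hat\lambda=\Lambda(p)$.*
2. *For each $i$, set $\pi_i=p_{\alpha,i}(\hat\lambda)$ for an arbitrary $\alpha\in N(i)$. Set $z=0$ and define*
$$\|z\|^2=\sum_{i,\alpha}\frac{\mathbb E_{\pi_i}z_{i\alpha}^2}{\rho_\alpha},\qquad\Psi(z)=-D(\hat\lambda+z)+\sum_{i,\alpha}\frac{(\mathbb E_{\pi_i}z_{i\alpha})^2}{2\rho_\alpha},$$
$$Q=\Big\{z:\ \sum_{\alpha\in N(i)}z_{i\alpha}=0,\quad|z_{i\alpha}(x_i)|\le2r\rho_\alpha\Big\}.$$
3. *Repeat the following epoch. Set $v=z$. For $j=0,\dots,S-1$, with $\tau=2/(j+2)$, set*
$$y\leftarrow(1-\tau)z+\tau v,\qquad v\leftarrow\Pi_Q\Big(v-\frac{\nabla\Psi(y)}{\tau L}\Big),\qquad z\leftarrow(1-\tau)z+\tau v.$$

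The gradient and the projection $\Pi_Q$ refer to $\|\cdot\|$, and both are local. The gradient has entries $\rho_\alpha p_{\alpha,i}(\hat\lambda+y)/\pi_i+\mathbb E_{\pi_i}y_{i\alpha}$, and the projection separates over the pairs $(i,x_i)$.

**Theorem 3.** *After $M$ epochs, $\Gamma(\hat\lambda+z)\le2^{-M}W$. In particular, every belief is within $\varepsilon$ of its optimum in total variation after*
$$O\big(\kappa\ln(\kappa W/\sigma_{\min})+\sqrt\kappa\,\ln(1/\varepsilon)\big)\quad\text{rounds.}$$

If messages may be arbitrarily long, a factor can collect the data in its neighborhood, and no warm-up is needed. Call two factors adjacent when they share a variable. The next theorem is a nonlinear analogue of the decay estimate of Demko et al. (1984) for inverses of banded matrices.

**Theorem 4.** *For every factor $\alpha$ and integer $R\ge0$, the data of the factors within distance $R+1$ of $\alpha$, and of their variables, determine $b^*_\alpha$ up to total variation*
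$$J\sqrt{W/(\delta\sigma_\alpha)}\;2^{-\lfloor R/S\rfloor/2}.$$
*Hence $O\big(\sqrt\kappa\ln(\kappa W/(\sigma_{\min}\varepsilon))\big)$ rounds of unrestricted messages suffice for error $\varepsilon$.*

The lower bound allows unrestricted messages, unrestricted local computation and knowledge of the graph. It assumes only that each field $\theta_i$ is initially known to variable $i$ alone. Bounds of this shape are familiar in decentralized optimization (Scaman et al., 2017). Here the hard instance must itself be a convex free energy.

**Theorem 5.** *Let $J\ge4$, let $\delta=1/N$ for an integer $N\ge1$, and let $0<\varepsilon\le e^{-J}/36$. Put*
$$T=\Big\lfloor\tfrac1{32}\sqrt{e^J/\delta}\,\ln(1/\varepsilon)\Big\rfloor.$$
*There are two binary pairwise models on one graph with $(N+1)T+1$ variables, with all $c_\alpha>0$, all $w_i=1$, strength $J$ and margin $\delta$, such that the following holds. Every deterministic algorithm using fewer than $2T$ rounds has, on one of the models, a variable belief with total variation error greater than $\varepsilon$.*

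In these models $\kappa=2e^J/\delta$, $W=NT+1$ and $\sigma_{\min}=\delta/2$. This has three consequences.

- Letting $\varepsilon\to0$, any guarantee $C(W/\sigma_{\min})^Ce^{-\gamma t}$ with $C=C(\delta,J)$ must have $\gamma=O(1/\sqrt\kappa)$. So the exponent of Theorem 3 is optimal.
- For $\varepsilon\le\delta e^{-J}/36$, the bounds of Theorems 4 and 5 on these models are both $\Theta(\sqrt\kappa\ln(1/\varepsilon))$.
- Fixing $J$ and $\varepsilon$ and letting $N$ grow gives a lower bound of $\Omega(n^{1/3})$ rounds. Convexity without a margin therefore cannot give a size-independent linear rate.

## 6 Summary and Discussion

Convex free energies with positive potentials can be minimized by parallel message-passing at a linear rate determined by individual factors. On pairwise models the best possible exponent is $\Theta(\sqrt{\delta e^{-J}})$, and vector messages attain it.

Some limitations remain. For potentials with zeros we prove convergence without a rate. When $c_\alpha=0$, the factor step is a small convex program rather than a formula. The sequential analysis uses a random order. Finally, we do not know whether the warm-up in Theorem 3 can be removed while keeping messages short. Black-box acceleration fails for entropy-smooth functions (Aguirre & Ostrovskii, 2026), which suggests that removing it would need more of the structure of (1).

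## A Convergence of the Sequential and Parallel Updates

We use Pinsker's inequality $2\mathrm{TV}^2\le\mathrm{KL}$, the bound $|\langle f,q-p\rangle|\le\operatorname{osc}f\cdot\mathrm{TV}(q,p)$, and two standard results.

**Mean parameters** (Wainwright & Jordan, 2008, Proposition 3.2 and Theorem 3.3). The mean map of a minimal exponential family on a finite set is a bijection onto the interior of the convex hull of the sufficient statistics. Its Jacobian is a nonsingular covariance matrix, so its inverse is smooth.

**Duality** (Rockafellar, 1970, Theorem 28.2). Consider a convex program with affine constraints and finite value. If some feasible point lies in the relative interior of its domain, then there is no duality gap and the dual optimum is attained.

### A.1 Inequalities for a Single Factor

Fix $\alpha$ and drop it from $\rho,\sigma,K,m$. A *tilt* is a distribution $p\propto K\prod_ie^{u_i(x_i)}$. For a tilt, $m_i(p)\propto\sum_{\mathbf x_{\alpha\setminus i}}K\prod_{j\ne i}e^{u_j}$, so
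$$\ln p_i\doteq u_i+\ln m_i(p).\tag{10}$$
For any $q$, the value $m_i(q)(x_i)$ is a $q$-average of numbers in $[e^{-J},e^J]$. Changing $x_i$ changes each of them by a factor of at most $e^J$. Therefore
$$\operatorname{osc}\ln m_i(q)\le J,\qquad|\ln m_i(q)-\ln m_i(q')|\le e^{2J}\,\mathrm{TV}(q,q').\tag{11}$$
Define $B(q,p)=\rho\,\mathrm{KL}(q\|p)-\sum_ic_{i\alpha}\mathrm{KL}(q_i\|p_i)$.

**Lemma 1.** *For every tilt $p$, all functions $f_i(x_i)$ and every distribution $q$:*

*(a) $e^{-J}\sum_i\mathrm{Var}_pf_i\le\mathrm{Var}_p\sum_if_i\le k\sum_i\mathrm{Var}_pf_i$.*

*(b) $\sigma\,\mathrm{KL}(q\|p)\le B(q,p)\le\rho\,\mathrm{KL}(q\|p)$.*

**Proof:** The upper bounds follow from Cauchy–Schwarz and from $\mathrm{KL}\ge0$. For the lower bounds we use the comparison of Holley and Stroock (1987). The product distribution $\nu\propto\prod_ie^{u_i}$ satisfies $a\nu\le p\le ae^J\nu$ for some $a>0$. So any functional $V_\mu=\inf_g\mathbb E_\mu h_g$, with $h_g\ge0$ independent of $\mu$, satisfies
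$$aV_\nu\le V_p\le ae^JV_\nu.$$
The variance is such a functional, and under $\nu$ it is additive over the $f_i$. This gives (a).

For (b), let $f=q/p$ and $h_g=f\ln(f/g)-f+g$. Let $V_\mu$ be the infimum over positive constants $g$, and $V^i_\mu$ the infimum over positive functions of $x_i$. With $\mu'\propto f\mu$,
$$V_\mu=(\mathbb E_\mu f)\,\mathrm{KL}(\mu'\|\mu),\qquad V^i_\mu=V_\mu-(\mathbb E_\mu f)\,\mathrm{KL}(\mu'_i\|\mu_i).$$
Thus $V_p=\mathrm{KL}(q\|p)$ and $B(q,p)=c_\alpha V_p+\sum_ic_{i\alpha}V_p^i$. Since $\nu$ is a product, $\sum_i\mathrm{KL}(\nu'_i\|\nu_i)\le\mathrm{KL}(\nu'\|\nu)$. Hence
$$\sum_ic_{i\alpha}V^i_\nu\ge\Big(\sum_ic_{i\alpha}-\max_ic_{i\alpha}\Big)V_\nu.$$
Passing from $\nu$ to $p$ loses a factor of at most $e^J$. □

**Lemma 2.** *Problem (4) has a unique minimizer $p$. It is the only tilt satisfying*
$$w_{i\alpha}\ln p_i\doteq\lambda_{i\alpha}+\rho\ln m_i(p)\quad\text{for all }i\in N(\alpha).\tag{12}$$
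*Moreover, for every $q$,*
$$F_\alpha(q)-\sum_i\langle\lambda_{i\alpha},q_i\rangle=D_\alpha(\lambda)+B(q,p).\tag{13}$$

**Proof:** Map $q$ to the tilt with $u_i=(\lambda_{i\alpha}+c_{i\alpha}\ln m_i(q))/w_{i\alpha}$. This is a continuous self-map of the simplex, so it has a fixed point by Brouwer's theorem. By (10), the fixed point satisfies (12).

For any tilt satisfying (12), equation (10) gives
$$\rho\ln p-\sum_ic_{i\alpha}\ln p_i\doteq\theta_\alpha+\sum_i\lambda_{i\alpha}.\tag{14}$$
So the left side of (13) equals $B(q,p)$ plus a constant. By Lemma 1(b), $p$ is the unique minimizer, and the constant is $D_\alpha(\lambda)$. □

We record three consequences. Summing (13), for admissible $\lambda$ and consistent $b$,
$$F(b)-D(\lambda)=\sum_\alpha B_\alpha(b_\alpha,p_\alpha).\tag{15}$$
Next, let $f=\sum_i\Delta_{i\alpha}(x_i)$. By (13), $D_\alpha(\lambda)-D_\alpha(\lambda+\Delta)=\max_q\{\langle f,q\rangle-B(q,p)\}$. Lemma 1(b) and the Gibbs variational formula give
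$$\rho\ln\mathbb E_pe^{f/\rho}\le D_\alpha(\lambda)-D_\alpha(\lambda+\Delta)\le\sigma\ln\mathbb E_pe^{f/\sigma}.\tag{16}$$
In particular, $-D_\alpha$ is differentiable, with partial derivatives $p_i$.

Finally, suppose $\theta_\alpha+\sum_i\lambda_{i\alpha}$ changes by a function $f$, with (2) still valid, and the minimizer moves from $p$ to $p'$. Adding the two instances of (13) gives $B(p,p')+B(p',p)=\langle f,p'-p\rangle$. The left side is at least $4\sigma\mathrm{TV}(p,p')^2$, so
$$\mathrm{TV}(p,p')\le\frac{\operatorname{osc}f}{4\sigma},\qquad B(p,p')\le\frac{(\operatorname{osc}f)^2}{4\sigma}.\tag{17}$$

We now prove the coupling inequality. It is an entropic relative of reverse hypercontractivity (Mossel et al., 2013). Deriving entropy inequalities from covariance bounds on all tilts is a known technique (Chen & Eldan, 2022), as is deriving Sinkhorn rates from the stability of couplings (Chiarini et al., 2024).

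**Lemma 3.** *Let $p$ be a tilt and let $g_i$, $i\in N(\alpha)$, be positive distributions. There is a distribution $q$ with marginals $g_i$ such that*
$$\mathrm{KL}(q\|p)\le e^J\sum_i\mathrm{KL}(g_i\|p_i)\qquad\text{and}\qquad\mathrm{KL}(q\|p)\le\sum_i\big[\mathrm{KL}(g_i\|p_i)+2J\,\mathrm{TV}(g_i,p_i)\big].$$

**Proof:** Put $v_i=g_i-p_i$. By the result on mean parameters, there is a smooth path of tilts $p^t\propto p\exp(\sum_if_i^t)$, $t\in[0,1]$, with $f^0=0$ and marginals $p_i+tv_i$. Take $q=p^1$, and let
$$h(t)=\mathrm{KL}(p^t\|p),\qquad\chi(t)=\sum_i\mathrm{KL}(p_i^t\|p_i).$$
Then $h'=\sum_i\langle f^t_i,v_i\rangle$, $\chi'=\sum_i\langle\ln(p^t_i/p_i),v_i\rangle$ and $\chi''=\sum_{i,x_i}v_i^2/p_i^t$. Both functions vanish at $0$, together with their first derivatives.

For fixed functions $a_i(x_i)$, differentiating $\mathbb E_{p^t}\sum_ia_i$ gives $\sum_i\langle a_i,v_i\rangle=\mathrm{Cov}_{p^t}(\sum_ia_i,\sum_i\dot f^t_i)$. Hence
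$$h''=\sum_i\langle\dot f^t_i,v_i\rangle=\mathrm{Var}_{p^t}\sum_i\dot f_i^t.$$
Each $v_i$ sums to zero, so Cauchy–Schwarz and Lemma 1(a) yield
$$(h'')^2\le\chi''\sum_i\mathrm{Var}_{p^t}\dot f^t_i\le e^J\chi''h''.$$
Thus $h''\le e^J\chi''$, and integrating twice gives the first bound.

By (10), $f_i^t\doteq\ln(p_i^t/p_i)-\ln m_i(p^t)+\ln m_i(p)$. So (11) gives $h'\le\chi'+2J\sum_i\mathrm{TV}(g_i,p_i)$, and integrating gives the second bound. □

### A.2 The Linear Rate (Theorem 1)

*Initial gap.* Let $\nu_i\propto e^{\theta_i/w_i}$ and $\nu_\alpha=\prod_{i\in N(\alpha)}\nu_i$. If $\theta_\alpha$ were zero, $\nu_\alpha$ would satisfy (12) at the initial messages $\lambda^0$. With the true $\theta_\alpha$, it is therefore suboptimal in (4) by at most $\operatorname{osc}\theta_\alpha\le J\rho_\alpha$. Since $\nu$ is consistent, $\Gamma_0\le F(\nu)-D(\lambda^0)\le JW$.

*Ascent.* Let $Z_i=\sum_{x_i}G_i(x_i)$ and $g_i=G_i/Z_i$. Define the disagreements
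$$d_i=\sum_{\alpha\in N(i)}\sigma_\alpha\mathrm{KL}(g_i\|p_{\alpha,i})=-\hat\sigma_i\ln Z_i,\qquad d=\sum_id_i.$$
Hölder's inequality gives
$$\mathbb E_{p_\alpha}\prod_{i\in N(\alpha)}(G_i/p_{\alpha,i})^{1/k}\le\prod_{i\in N(\alpha)}Z_i^{1/k}.$$
By the upper bound in (16), a parallel round therefore increases $D$ by at least $d/k$. Since $\mathbb E_{p_\alpha}(G_i/p_{\alpha,i})=Z_i$, the same bound shows that a sequential update at $i$ increases $D$ by at least $d_i$. The expected increase is at least $d/n$.

*Gap versus disagreement.* Apply Lemma 3 at every factor, with the marginals $g_i$. The resulting family $q$ is consistent, so (15) gives
$$\Gamma\le F(q)-D(\lambda)\le\sum_\alpha\rho_\alpha\mathrm{KL}(q_\alpha\|p_\alpha)\le e^Jd/\delta.$$
Hence a parallel round contracts $\Gamma$ by $1-1/\kappa$, and a sequential update contracts it by $1-k/(n\kappa)$ in expectation.

*The polynomial bound.* Use the second estimate of Lemma 3 instead. Pinsker's inequality, Cauchy–Schwarz and $\sum_\alpha|N(\alpha)|\rho_\alpha\le kW$ give
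$$\Gamma\le d/\delta+J\sqrt{2kWd/\delta}.$$
One of the two terms is at least $\Gamma/2$. Since $\Gamma\le JW$, in either case $d/\delta\ge\Gamma^2/(8kJ^2W)$. So each parallel round increases $1/\Gamma$ by at least $\delta/(8k^2J^2W)$, which completes (6).

Finally, (15) and Lemma 1(b) give (7) for every minimizer $b^*$. Since $\Gamma_t\to0$, the beliefs converge to every minimizer, so there is only one. □

### A.3 Splitting and Zero Potentials (Theorem 2)

The copy of $\alpha$ rooted at $j$ has weight $s_jc_\alpha+c_{j\alpha}=s_j\rho_\alpha$. So $K_\alpha$, $J$ and $W$ are unchanged, and the margin is as stated. Giving every copy the belief $b_\alpha$ preserves the free energy. Conversely, given consistent beliefs $q^j$ on the copies, put $b_\alpha=\sum_js_jq^j$. This preserves the marginals and the linear terms, and $H(b_\alpha)\ge\sum_js_jH(q^j)$. Thus the two minima agree, and copies of $b^*$ attain the split minimum. Formula (8) satisfies (14) by substitution, so it solves (4).

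Now allow zeros. Consistent beliefs of finite energy exist, for instance the marginals of $P$, and they all vanish on deleted states. After deletion, every marginal of (8) is positive, so (5) is defined.

Equation (14) holds on the support of $\psi_\alpha$. Hence (13) and (15) hold for beliefs supported there. Data processing gives Lemma 1(b) with $\sigma_\alpha=c_\alpha$. So (7), (16) and the ascent estimate remain valid.

The disagreements $d$ therefore have a finite sum over time. For Algorithm 1 this holds almost surely, because the sum has expectation at most $n\Gamma_0$. Take a subsequence along which $p^t\to\bar p$. Since $d\to0$, Pinsker's inequality shows that $\bar p$ is consistent. Along this subsequence,
$$\Gamma_t\le F(\bar p)-D(\lambda^t)\le\sum_\alpha\rho_\alpha\mathrm{KL}(\bar p_\alpha\|p_\alpha^t)\to0.$$
The sequence $\Gamma_t$ is nonincreasing, so it tends to zero, and (7) concludes the proof. □

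## B Upper and Lower Bounds on the Optimal Rate

**Lemma 4.** *The minimizer $b^*$ is the only consistent family of tilts satisfying*
$$w_i\ln b_i\doteq\theta_i+\sum_{\alpha\in N(i)}\rho_\alpha\ln m_{\alpha i}(b_\alpha)\quad\text{for all }i.\tag{18}$$
*The messages $\lambda^*=\Lambda(b^*)$ satisfy $p(\lambda^*)=b^*$ and $\Gamma(\lambda^*)=0$.*

**Proof:** Treat the $b_i$ as free vectors and dualize the consistency constraints. Uniform beliefs are feasible and relatively interior, so some admissible $\lambda$ has $\Gamma(\lambda)=0$. By (7), $p(\lambda)=b^*$. Summing (12) over $\alpha\in N(i)$ gives (18).

Conversely, let $b$ be a consistent family of tilts satisfying (18). Then each $b_\alpha$ satisfies (12) with $\lambda=\Lambda(b)$. So $p(\Lambda(b))=b$, and (15) gives $F(b)=D(\Lambda(b))$. Both $b$ and $\Lambda(b)$ are therefore optimal. □

### B.1 The Accelerated Algorithm (Theorem 3)

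Call $\lambda$ and $\lambda'$ *$\xi$-close* if $|\lambda_{i\alpha}-\lambda'_{i\alpha}|\le\xi\rho_\alpha$ at every entry.

*Warm-up.* By Theorem 1 and Pinsker's inequality, step 1 gives $\mathrm{TV}(p_\alpha,b^*_\alpha)\le1/(32\kappa^4)$ for all $\alpha$. By (11) and $\sum_{\beta\in N(i)}\rho_\beta\le w_i/\delta$,
$$|\hat\lambda_{i\alpha}-\lambda^*_{i\alpha}|\le\frac{e^{2J}}{32\kappa^4}\Big(\frac1\delta+1\Big)\rho_\alpha\le r\rho_\alpha.$$
Using only that $\hat\lambda$ is admissible and $r$-close to $\lambda^*$, we will show that after $M$ epochs
$$\Gamma(\hat\lambda+z)\le2^{-M}\Gamma(\hat\lambda).\tag{19}$$
This suffices, because (15) and (17) give $\Gamma(\hat\lambda)\le k^2r^2W/\delta\le W$. The round count then follows from (7).

*The minimum of $\Psi$.* Let $z^*_{i\alpha}$ be $\lambda^*_{i\alpha}-\hat\lambda_{i\alpha}$ minus its $\pi_i$-mean. Then $z^*\in Q$. The subtracted constants sum to zero at each variable, so they do not change $D$, and $\Psi(z^*)=-F^*$. Thus $\Psi(z)-\Psi(z^*)\ge\Gamma(\hat\lambda+z)\ge0$ on $Q$. The first inequality is an equality at $z=0$.

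*Stability of marginals.* If $\lambda$ and $\lambda'$ are $\xi$-close, then (17) gives $\mathrm{TV}(p_\alpha,p'_\alpha)\le k\xi/(2\delta)$. By (11) and (12),
$$\operatorname{osc}\ln\frac{p'_{\alpha,i}}{p_{\alpha,i}}\le\frac{2\xi}\delta+\frac{ke^{2J}\xi}{\delta^2}\le2\kappa^2\xi.$$
Both marginals are normalized, so the same bound holds for the absolute value of the logarithm. For $z\in Q$, the messages $\hat\lambda+z$ are $3r$-close to $\lambda^*$. Comparing through $b^*_i$ shows that $p_{\alpha,i}(\hat\lambda+z)/\pi_i\in[e^{-1/2},e^{1/2}]$.

*Curvature.* Let $z,z+\Delta\in Q$. Put $p=p_\alpha(\hat\lambda+z)$ and $f=\sum_i\Delta_{i\alpha}$. For $a\in\{\sigma_\alpha,\rho_\alpha\}$,
$$a\ln\mathbb E_pe^{f/a}-\mathbb E_pf=\frac1a\int_0^1(1-t)\,\mathrm{Var}_{p^t}f\,dt,\qquad p^t\propto pe^{tf/a}.$$
Here $\operatorname{osc}f/a\le8kr/\delta\le1/10$, so $\mathrm{Var}_{p^t}f$ is within a factor $e^{1/10}$ of $\mathrm{Var}_pf$. Combine this with (16), Lemma 1(a), the stability of marginals and $e^{0.6}<2$. The first-order Taylor remainder of $-D_\alpha$ then lies between
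$$\frac{e^{-J}}{4\rho_\alpha}\sum_i\mathrm{Var}_{\pi_i}\Delta_{i\alpha}\qquad\text{and}\qquad\frac{k}{\delta\rho_\alpha}\sum_i\mathrm{Var}_{\pi_i}\Delta_{i\alpha}.$$
Adding the quadratic term, the remainder of $\Psi$ lies between $\frac\mu2\|\Delta\|^2$ and $\frac L2\|\Delta\|^2$, where $\mu=e^{-J}/2$. Thus $L/\mu=4\kappa$.

*One epoch.* This part is the standard argument. All iterates lie in $Q$. Let $\ell$ be the linearization of $\Psi$ at $y$, and let $e(z)=\Psi(z)-\Psi(z^*)$. The new iterates satisfy $z^+-y=\tau(v^+-v)$, so
$$\Psi(z^+)\le(1-\tau)\ell(z)+\tau\Big[\ell(v^+)+\tfrac{\tau L}2\|v^+-v\|^2\Big].$$
The point $v^+$ minimizes the bracket over $Q$, and the bracket is $\tau L$-strongly convex. Comparing with $z^*$ and using $\ell\le\Psi$,
$$e(z^+)\le(1-\tau)e(z)+\tfrac{\tau^2L}2\big(\|v-z^*\|^2-\|v^+-z^*\|^2\big).$$
Divide by $\tau^2$ and telescope, using $\tau_0=1$ and $(1-\tau_j)/\tau_j^2\le1/\tau_{j-1}^2$. An epoch starting at $z^0$ ends with
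$$e(z)\le\frac{2L\|z^0-z^*\|^2}{(S+1)^2}\le\frac{16\kappa}{(S+1)^2}\,e(z^0)\le\tfrac12e(z^0).$$
This proves (19). □

### B.2 Locality of the Minimizer (Theorem 4)

Call a factor *far* if its distance from $\alpha$ exceeds $R$. For $s\in[0,1]$, let model $s$ have $\theta_\beta$ replaced by $s\theta_\beta$ at all far factors. The same constants (2) and (3) serve for all $s$. Write $b^*(s)$ and $\lambda^*(s)$ for the optima of Lemma 4.

In model $0$, a far factor with given marginals is minimized by their product, and contributes $-\sum_iw_{i\beta}H(b_i)$. The problem then separates, and $b^*_\alpha(0)$ depends only on the stated data. It remains to compare $b^*_\alpha(0)$ with $b^*_\alpha(1)$.

Use $\hat\lambda=\lambda^*(s)$ as messages in model $s+h$. By (15) at $b^*(s)$, and by (17), their gap is at most $h^2J^2W/(4\delta)$. By (7) and (17), their beliefs are within $O(h)$ of both $b^*(s+h)$ and $b^*(s)$, uniformly in $s$. So $b^*(s)$ is continuous, and by (9), $\lambda^*(s)$ is uniformly continuous. For all small $h$, therefore, $\hat\lambda$ is $r$-close to $\lambda^*(s+h)$.

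Run steps 2 and 3 of Algorithm 3 in model $s+h$ for $M=\lfloor R/S\rfloor$ epochs. Suppose a variable belongs to no far factor, has $z_i=v_i=0$, and receives $b_i^*(s)$ from all its factors. Its gradient entries are then the constants $\rho_\alpha$. This vector is orthogonal to the subspace $\sum_\alpha z_{i\alpha}=0$, so the variable does not move.

By induction, after $t$ rounds only variables of factors at distance at least $R+2-t$ have moved. Since $MS\le R$, factor $\alpha$ still has the belief $b^*_\alpha(s)$ at the end. By (7) and (19),
$$2\sigma_\alpha\mathrm{TV}\big(b^*_\alpha(s+h),b^*_\alpha(s)\big)^2\le2^{-M}\,\frac{h^2J^2W}{4\delta}.$$
Taking square roots and summing over $1/h$ equal steps proves the bound. □

### B.3 The Lower Bound (Theorem 5)

*The model.* All variables take the values $\pm1$. There are hubs $0,\dots,T$. For each $l<T$ there are $N$ middle variables, each joined to hubs $l$ and $l+1$. An edge $\alpha$ with hub $i$ is rooted at $i$, and has
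$$\psi_\alpha=e^{Jxx'/4},\qquad c_\alpha=\delta/2,\qquad c_{i\alpha}=(1-\delta)/2.$$
The two end hubs have $c_i=1/2$, and all other $c_i$ vanish. Then each edge has $\rho_\alpha=1/2$ and $K_\alpha=e^{Jxx'/2}$. The margin is $\delta$, and every $w_i=1$. Only hub $T$ will have a local field.

Say that a function proportional to $e^{yx}$ has *field* $y$. An edge tilt with parameter $ux$ at one end sends the other end a message $m$ of field
$$\phi(u)=\tfrac12\ln\frac{\cosh(J/2+u)}{\cosh(J/2-u)}.$$
The function $\phi$ is odd, and $\phi'(u)=\frac12[\tanh(J/2+u)+\tanh(J/2-u)]$. Put $A=16e^{-J}\le1$. Since $\sinh\frac{J-1}2\ge e^{J/2}/4$,
$$(1+A)^{-1/2}\le\tanh\tfrac{J-1}2\le\phi'(u)\le1\qquad\text{for }|u|\le\tfrac12.\tag{20}$$

*A recursion.* Set $y_0=3\varepsilon$ and $a_{-1}=0$. For $l<T$, define $a_l$, $u_l$ and $y_{l+1}$ by
$$a_l=a_{l-1}+2\delta y_l,\qquad\phi(u_l)=a_l,\qquad\phi(y_{l+1}+a_l)=\phi(y_l-a_l)+2u_l.\tag{21}$$
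Suppose that $0\le y_l,a_l\le1/8$. By (20), $u_l$ exists and lies in $[a_l,\sqrt{1+A}\,a_l]$. The interval $[y_l-a_l,\,y_l+3a_l]$ lies in $[-\frac12,\frac12]$. So (20) also shows that $y_{l+1}$ exists, with
$$y_l\le y_{l+1}\le y_l+2Aa_l.$$

Put $\omega=\sqrt{A\delta}$ and $Y_l=3\varepsilon e^{4\omega l}$. The choice of $T$ gives $Y_T\le3\sqrt\varepsilon\le\sqrt A/8$. We claim that $y_l$ and $\sqrt{A/\delta}\,a_{l-1}$ lie in $[0,Y_l]$ for all $l\le T$. This holds for $l=0$. If it holds for some $l<T$, then
$$0\le\sqrt{A/\delta}\,a_l\le(1+2\omega)Y_l\le Y_{l+1}.$$
Hence $y_l,a_l\le1/8$, the next step exists, and $y_{l+1}\le Y_l+2\omega(1+2\omega)Y_l\le Y_{l+1}$. This proves the claim, so the recursion is defined up to $y_T$.

*The minimizer.* Set $\theta_T(x)=(y_T+Na_{T-1}/2)x$. For a middle variable $x'$ between hubs $l$ and $l+1$, give its two edges the tilts proportional to
$$e^{Jxx'/2+(y_l-a_l)x+u_lx'}\qquad\text{and}\qquad e^{Jxx'/2+(y_{l+1}+a_l)x-u_lx'},$$
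where $x$ denotes the respective hub. Give each unary factor the belief of its hub. We check consistency and (18).

By (10), every edge at hub $l$ gives that hub the field $y_l$. The two edges of a middle variable give it the fields $u_l+\phi(y_l-a_l)$ and $-u_l+\phi(y_{l+1}+a_l)$, which agree by (21). So the family is consistent.

The common field of a middle variable is the average of its two incoming message fields, which is (18) there. At a hub $l<T$, the right side of (18) has field $\frac N2(a_l-a_{l-1})=y_l$. At hub $T$, (18) holds by the choice of $\theta_T$. By Lemma 4, this family is $b^*$.

*Two models.* The second model reverses the sign of $\theta_T$, which reverses all fields. The two optimal beliefs at hub $0$ are then at total variation distance $\tanh(3\varepsilon)>2\varepsilon$. The models differ only at hub $T$, and information from there needs $2T$ rounds to reach hub $0$. With fewer rounds, hub $0$ outputs the same belief in both models, and this belief has error greater than $\varepsilon$ in one of them. □
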